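\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\sg}[1]{\mbox{$\thickmuskip=0mu #1$}}
\newcommand{\pat}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\Slide}{\textsc{Slide}}
\newcommand{\Windows}{\textsc{Windows}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\jump}{\mathsf{jump}}

\begin{document}

\title{Classifying 95 Sliding Time-Series Constraints\\
to Get Polynomial Domain Consistency\\
or NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a sequence of variables with explicit finite domains, and a sliding
time-series constraint that bounds a sum of feature values on each window of
$m$ consecutive variables, we ask whether domain consistency can be enforced
in polynomial time. We answer this for all $95$ combinations of the $19$
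reversible patterns of the time-series catalogue with five features. Six are
polynomial. The other $89$ are NP-complete, even with at most two values per
domain. We also prove two dichotomies for infinite families. One covers the
sliding count of any binary relation. The other covers counts and widths on
arbitrary windows, for regular patterns that satisfy a prefix--suffix equation
and two non-degeneracy conditions.
\end{abstract}

\section{Introduction}

The \textsc{sequence} constraint~\cite{chip}, which bounds on each window the
number of values taken from a given set, can be made domain consistent in
polynomial time~\cite{hoeve,brand,maher}. Sliding an arbitrary tractable
constraint is NP-hard, as shown in~\cite{slide} with a constraint designed for
the reduction. On a single window, filtering algorithms exist for counting
consecutive pairs~\cite{petit,seqbin} and regular patterns~\cite{counting}.
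Beldiceanu, Carlsson, Quimper and Restrepo~\cite{source} introduced sliding
versions of the time-series constraints of~\cite{synthesis,catalogue}. They
expressed the contribution of a window through those of a prefix and a suffix,
and obtained linear checkers and reformulations for reversible patterns. Their
work does not say which of these constraints can be propagated completely, as
\textsc{sequence} can. This is the question we address.

\begin{example}
Take six variables with domains $\{3\}$, $\{0,1,2\}$, $\{0,1,2\}$, $\{1,2\}$,
$\{0,1\}$, $\{3\}$, and require exactly one descent in every window of size
$3$. Each window is domain consistent on its own. Yet there is no solution:
descents and non-descents must alternate, while the first step is a descent
and the fifth is not. We will see that such failures can be detected in
polynomial time for descents, whatever the window size, and that detecting
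them is NP-hard for peaks.
\end{example}

\paragraph{Contributions and methodology}
We prove three results. In all of them the domains are listed explicitly, and
the window sizes and the lower and upper bounds are part of the input.
\begin{itemize}
\item
We classify the sliding constraints with the $\mathtt{Sum}$ aggregator for the
$19$ reversible patterns and five features of~\cite{source}
(Theorem~\ref{th:main}). Domain consistency is polynomial for the number of
descents, of ascents, of strictly decreasing runs and of strictly increasing
runs, and for the total width of descents and of ascents. In the other $89$
cases satisfiability is NP-complete. The number of peaks becomes polynomial
if consecutive values are required to differ.
\item
For every polynomial-time binary relation, we decide between P and
NP-complete for the sliding count of consecutive pairs in the relation
(Theorem~\ref{th:pairs}). This family contains \textsc{sequence} and the
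sliding versions of \textsc{change} and \textsc{smooth}.
\item
For arbitrary windows with individual bounds, we show that closure under
maximum or minimum is the exact criterion for tractability, unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{th:windows}). This holds for the number
and the total width of any regular pattern that avoids some factor, is
sensitive to a change of one inner value, and satisfies the second window
equation of~\cite{source}.
\end{itemize}
The proofs rest on two ideas.
\begin{itemize}
\item
The window equation turns bounds on windows into difference constraints
between prefix and suffix contributions, as cumulative sums do for
\textsc{sequence}~\cite{hoeve,brand}. When two assignments can be spliced so
as to realise the maximum of their contributions, the problem is max-closed in
the sense of Jeavons and Cooper~\cite{jc}.
\item
When the sequence is written in rows of the length of a window, the
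differences between consecutive rows act as registers. We show how to run
programs on these registers with one window size and one pair of bounds.
\end{itemize}

Section~\ref{sec:background} recalls time-series constraints, and
Section~\ref{sec:properties} defines the properties that our theorems use.
Section~\ref{sec:sliding} gives
\emph{(i)}~conditions for polynomial domain consistency,
\emph{(ii)}~conditions for NP-completeness,
\emph{(iii)}~the two dichotomies, and
\emph{(iv)}~the classification.

\section{Background}\label{sec:background}

\paragraph{Sequences}
For an integer sequence $x=x_1\dots x_n$ we write $x_{i,j}=x_i\dots x_j$. The
\emph{signature} of $x$ is the word over $\{<,=,>\}$ whose letter $t$ compares
$x_t$ with $x_{t+1}$. A \emph{statistic} is a polynomial-time function $F$
from integer sequences to integers. We write $\vee$ and $\wedge$ for the
coordinatewise maximum and minimum of vectors, and $[P]$ for the truth value,
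$0$ or $1$, of a condition $P$.

\paragraph{Time-series constraints}
A \emph{pattern} $\sigma$ consists of a non-empty regular language
$\mathcal{L}_\sigma$ of non-empty words over $\{<,=,>\}$, and two integers
$b_\sigma,a_\sigma\ge0$ whose sum is at most the length of each of these
words~\cite{synthesis}. An \emph{occurrence} is an interval $[p,q]$ of letters
of the signature that spells a word of $\mathcal{L}_\sigma$. It is
\emph{maximal} if no other occurrence contains it. Its \emph{features} are
computed from the non-empty sequence $x_{p+b_\sigma,\,q+1-a_\sigma}$:
\pat{one} is $1$, \pat{width} is the length, \pat{surf} is the sum, and
\pat{max} and \pat{min} are the extreme values. The statistic $f_\sigma(x)$ is
the sum of the feature $f$ over the maximal occurrences in $x$.
Table~\ref{tab:patterns} lists the $19$ patterns of the
catalogue~\cite{catalogue} that are reversible in the sense of~\cite{source}.

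\begin{table}[t]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}c}
\toprule
$\sigma$ & $\mathcal{L}_\sigma$ & $b_\sigma=a_\sigma$\\
\midrule
\pat{Dec} (\pat{Inc}) & \sg{>} & 0\\
\pat{StrictlyDecSeq} (\pat{StrictlyIncSeq}) & \sg{>^+} & 0\\
\pat{DecSeq} (\pat{IncSeq}) & \sg{>(>|=)^*>\;|\;>} & 0\\
\pat{Steady} & \sg{=} & 0\\
\pat{SteadySeq} & \sg{=^+} & 0\\
\pat{DecTerrace} (\pat{IncTerrace}) & \sg{>=^+>} & 1\\
\pat{Plateau} (\pat{Plain}) & \sg{<=^*>} & 1\\
\pat{ProperPlateau} (\pat{ProperPlain}) & \sg{<=^+>} & 1\\
\pat{Peak} (\pat{Valley}) & \sg{<(<|=)^*(>|=)^*>} & 1\\
\pat{Summit} (\pat{Gorge}) & \sg{(<(<|=)^*)^*<>((>|=)^*>)^*} & 1\\
\pat{Zigzag} & \sg{(<>)^+<(>|\epsilon)\;|\;(><)^+>(<|\epsilon)} & 1\\
\bottomrule
\end{tabular}
\caption{The reversible patterns. The pattern in parentheses is obtained by
exchanging $<$ and $>$, that is, by negating all values.}\label{tab:patterns}
\end{table}

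\section{Pattern and Feature Properties}\label{sec:properties}

\begin{definition}
A statistic $F$ satisfies the \emph{window equation} if, for every sequence
$x$ of length $n$ and all $1\le i<j\le n$,
\begin{equation}\label{eq:window}
F(x_{i,j})=\max\bigl(0,\;F(x_{1,j})+F(x_{i,n})-F(x_{1,n})\bigr).
\end{equation}
\end{definition}
This is the second of the three equations of~\cite{source}, with the suffix
read from left to right.

\begin{definition}
A non-empty sequence $z$ is a \emph{separator} of $F$ if
$F(xzy)=F(xz)+F(zy)-F(z)$ for all sequences $x$ and $y$. A pattern $\sigma$
\emph{avoids} a word $w$ if $w$ is not a factor of any word of
$\mathcal{L}_\sigma$.
\end{definition}

\begin{lemma}\label{lem:separator}
If $\sigma$ avoids $w$, then every sequence $z$ with signature $ww$ is a
separator of $f_\sigma$, for every feature $f$.
\end{lemma}
\begin{proof}
Call an occurrence \emph{left} if it starts at or before the first letter of
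the second copy of $w$, and \emph{right} otherwise. A left occurrence, and any
occurrence containing it, ends before the end of $z$. So the left maximal
occurrences are the same in $xzy$ as in $xz$, and the same in $zy$ as in $z$.
Any occurrence containing a right occurrence starts after the start of $z$,
since it cannot contain the first copy of $w$. So the right maximal
occurrences are the same in $xzy$ as in $zy$, and the same in $xz$ as in $z$.
Summing the features gives the identity.\qed
\end{proof}

Every pattern of Table~\ref{tab:patterns} avoids \sg{<<><}. From now on we fix
a separator $z$, and call \emph{block} a sequence placed between two copies
of~$z$.

\begin{definition}
The \emph{total} of a block $g$ is $T(g)=F(zgz)-F(z)$. A \emph{switch} is a
pair of blocks of equal length that differ in one position and have different
totals. The absolute difference of these totals is an \emph{effect} of $F$.
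\end{definition}
A switch is described by domains that are all singletons except for one of
size two. Appending the same sequence $zy$ to both blocks preserves the
effect, so finitely many switches can be given a common length.

\begin{example}
The switches $(0,\{0,1\},2)$ and $(0,\{0,1\},0)$ show that
$\pat{one}_{\pat{Steady}}$ has effects $1$ and $2$. The only effect of
$\pat{one}_{\pat{Dec}}$ is $1$: raising a value can only remove the descent
before it and create the descent after it.
\end{example}

\begin{definition}
Let $g$ be a block and $\ell=|z|+|g|$. For $0\le t\le\ell$, put
\begin{align*}
A_t(g)&=F(\text{the first $|z|+t$ values of }zgz)-F(z),\\
B_t(g)&=F(zgz)-F(zgz\text{ without its first $t$ values}).
\end{align*}
The \emph{profile} $\pi(g)$ is the vector of all these numbers. The statistic
has the \textsc{max} property if, for any blocks $g$ and $h$ of equal length,
there is a block $e$ with $e_t\in\{g_t,h_t\}$ for all $t$ and
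$\pi(e)=\pi(g)\vee\pi(h)$. The \textsc{min} property is defined in the same
way with $\wedge$.
\end{definition}

Profiles give the contribution of every window that contains a separator.
Consider $zg_1zg_2\dots zg_Nz$ and $k<k'$. Take the window that starts $t$
values after the start of the separator preceding $g_k$, and ends $t'$ values
after the end of the separator preceding $g_{k'}$. Splitting it at its
separators shows that its contribution is
\begin{equation}\label{eq:blocks}
F(z)+\sum_{k\le h<k'}T(g_h)+A_{t'}(g_{k'})-B_t(g_k).
\end{equation}

\section{Propagating Sliding Time-Series Constraints}\label{sec:sliding}

\begin{definition}
An instance of $\Slide(F)$ consists of explicitly listed finite domains
$D_1,\dots,D_n$, a size $m$ with $2\le m\le n$, and integers $L$ and $U$. It
asks whether some $x\in D_1\times\dots\times D_n$ satisfies
$L\le F(x_{i,i+m-1})\le U$ for all $i\in[1,n-m+1]$. The problem $\Windows(F)$
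asks the same for any given list of windows $[i,j]$ with $i<j$, each with its
own bounds.
\end{definition}

Both problems are in NP. The constraint
$\textsc{slide\_sum\_}f\textsc{\_}\sigma(m,\mathit{low},\mathit{up},x)$
of~\cite{source} states that $\mathit{low}$ and $\mathit{up}$ are the smallest
and largest values of $f_\sigma$ on the windows of size $m$. If both have
domain $[L,U]$, its satisfiability is exactly $\Slide(f_\sigma)$. Conversely,
if $\Windows(f_\sigma)$ is in P then domain consistency is polynomial. To test
a value for support, fix it, and try all values of $\mathit{low}$ and
$\mathit{up}$ together with all pairs of windows that attain them.

\subsection{Sufficient Conditions for Polynomial Domain Consistency}

\begin{theorem}\label{th:poly}
Let $F=f_\sigma$ with $f\in\{\pat{one},\pat{width}\}$. If $F$ has a separator,
satisfies the window equation, and has the \textsc{max} or the \textsc{min}
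property, then $\Windows(F)$ is in P.
\end{theorem}
\begin{proof}
We treat the \textsc{max} property; the other case is symmetric. View $x$ as a
block. By~\eqref{eq:window} applied to $zxz$,
\[
F(x_{i,j})=\max\bigl(0,\;F(z)+A_j(x)-B_{|z|+i-1}(x)\bigr).
\]
A negative upper bound is infeasible, and a non-positive lower bound can be
dropped. Each remaining bound is a constraint $\pi_a-\pi_b\le c$ on two
coordinates of the profile.

\emph{Scanning.}
We first evaluate $F$ from left to right with polynomially many
configurations. Fix a deterministic automaton for $\mathcal{L}_\sigma$, and
let $C$ be the value of $F$ on the prefix read so far. Start a run of the
automaton at every letter. When two runs reach the same state, keep the
earlier one. With a run that started at $s$, store $s$ and the sum $C_s$ of
the features of the current maximal occurrences that start before $s$.
Suppose that some run accepts after a new letter, and let $s$ be the earliest
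start of such a run. This gives a new maximal occurrence, which absorbs
exactly those starting at $s$ or later. So $C$, and every $C_{s'}$ with
$s'>s$, becomes $C_s$ plus the new feature value. A configuration thus
consists of a constant number of integers, each of value $O(n^2)$. The
reversed language gives such a scan from right to left.

Build a layered graph with one layer for each position of $zxz$. A node holds
the value at this position, the configurations of the two scans there, and a
guess of $F(zxz)$ that is checked in the last layer. Arcs respect both scans
and keep the guess. Paths correspond to assignments, and each coordinate of
the profile is determined by one node. Given a vector $\mu$, we can therefore
delete the nodes that violate $\pi\le\mu$, and find the largest value of each
coordinate over the remaining paths. By the \textsc{max} property, these
largest values form the profile of an assignment. So in polynomial time we
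obtain the greatest profile below $\mu$, or learn that there is none.

\emph{Iterating.}
Start with $\mu=(+\infty,\dots,+\infty)$. Compute the greatest profile
$\pi\le\mu$, and reject if there is none. Accept if $\pi$ satisfies all the
constraints. Otherwise take a violated constraint $\pi_a-\pi_b\le c$, let
$\mu$ be $\pi$ with coordinate $a$ lowered to $\pi_b+c$, and repeat. The
profile of every solution stays below $\mu$. The sum of the coordinates of
$\pi$ decreases in each round and ranges over $O(n^3)$ values.\qed
\end{proof}

The layered graph also shows that, for these two features, a single window is
polynomial for every pattern. The hardness results below for \pat{one} and
\pat{width} are therefore caused by sliding.

The next proof pairs each value with a counter. For descents this is a
discrete form of a classical unfolding due to Stanley~\cite{stanley}.

\begin{theorem}\label{th:runs}
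The statistics $\pat{one}_{\pat{Dec}}$ and $\pat{one}_{\pat{StrictlyDecSeq}}$
satisfy the window equation and have the \textsc{max} property.
\end{theorem}
\begin{proof}
We give each position $t$ of a sequence $x$ a \emph{phase} $\lambda_t$, with
$\lambda_1=0$. For \pat{Dec} all phases are \emph{rising}. For
\pat{StrictlyDecSeq} even phases are rising and odd phases are \emph{falling}.
A step from $a$ to $b$ \emph{stays} in a rising phase if $a\le b$, and in a
falling phase if $a>b$. Otherwise it increases the phase by one. For $i<j$,
the value of $F(x_{i,j})$ is, respectively,
\begin{equation}\label{eq:phases}
\lambda_j-\lambda_i
\qquad\text{and}\qquad
\lceil\lambda_j/2\rceil-\lfloor\lambda_{i+1}/2\rfloor .
\end{equation}
The second expression counts the runs begun by letter $j-1$, minus those that
end before letter $i$. The window equation follows. It also follows that each
coordinate of the profile is a non-decreasing function of one phase.

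Order the values increasingly in a rising phase and decreasingly in a falling
phase. Then:
\begin{quote}
$(*)$ A step from $a$ to $b$ that stays in a phase still does so if $a$ is
lowered, or $b$ is raised, in the order of this phase.
\end{quote}
Order the pairs $y_t(x)=(\lambda_t,x_t)$ by phase, and then by the order of
that phase. Let $u=zgz$ and $v=zhz$, and let $w_t$ be the value in the pair
$\max(y_t(u),y_t(v))$. We show by induction that
$y_t(w)=\max(y_t(u),y_t(v))$, which gives the \textsc{max} property.

This is clear for $t=1$, and when the same sequence attains the maximum at $t$
and at $t+1$. By symmetry, assume $y_t(u)\ge y_t(v)$ and
$y_{t+1}(v)\ge y_{t+1}(u)$. With $p=\lambda_t(u)$ we have
\[
p\le\lambda_{t+1}(u)\le\lambda_{t+1}(v)\le\lambda_t(v)+1\le p+1 .
\]
\begin{itemize}
\item
If $\lambda_{t+1}(v)=p$, then $u$ stays in phase $p$, and $v_{t+1}$ is at
least $u_{t+1}$ in the order of $p$. By $(*)$ the step from $u_t$ to $v_{t+1}$
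stays in phase $p$.
\item
If $\lambda_{t+1}(v)=p+1$, then $v$ leaves phase $p$, and $v_t$ is at most
$u_t$ in the order of $p$. By $(*)$ the step from $u_t$ to $v_{t+1}$ leaves
phase $p$.
\end{itemize}
In both cases $y_{t+1}(w)=y_{t+1}(v)$.\qed
\end{proof}

\begin{corollary}\label{cor:reformulation}
For these two statistics, $\Slide(F)$ has a reformulation with $n$ variables,
of domain sizes at most $n|D_t|$, and $O(n)$ constraints of arity at most two,
on which arc consistency decides satisfiability. The same holds for
$\pat{one}_{\pat{Peak}}$ under the additional constraints $x_t\ne x_{t+1}$.
\end{corollary}
\begin{proof}
Use the pairs $y_t$ as variables. We have just shown that the transition
constraint on $y_t,y_{t+1}$ is closed under maximum. By~\eqref{eq:phases}, a
window constraint bounds the difference of two non-decreasing functions, so it
is closed under maximum too. If arc consistency empties no domain, the largest
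remaining values form a solution~\cite{jc}.

Suppose that $u$ and $v$ have no equal consecutive values. In the two cases
above, the new step is a descent, or $u_t<u_{t+1}\le v_{t+1}$, or
$u_t\le v_t<v_{t+1}$. So the additional constraints preserve closure. Under
them, the number of peaks of $x_{i,j}$ is
$\lceil\lambda_j/2\rceil-\lceil\lambda_{i+1}/2\rceil$.\qed
\end{proof}

\subsection{Sufficient Conditions for NP-Completeness}

\paragraph{Intuition}
As in~\cite{slide}, we write the sequence in rows of the length of a window.
A window that advances through two consecutive rows gains the occurrences of
the lower row and loses those of the upper row. Its contribution acts as a
register, and a choice inside a row transfers an amount between two adjacent
registers. Transfers and interval tests only express a flow problem. One test
with a gap makes the problem hard.

\subsubsection{Transfer Programs}

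A \emph{program} is a list of instructions on a line of integer registers
$V_r$, all initially $0$:
\begin{itemize}
\item $\move(r)$ transfers a freely chosen integer between $V_r$ and $V_{r+1}$;
\item $\jump_b(r)$ transfers either $0$ or $b$ from $V_r$ to $V_{r+1}$;
\item $\add(r,\pm1)$ adds $\pm1$ to $V_r$;
\item $\test(r,I)$ requires that $V_r$ lies in the interval $I$;
\item $\gap_b(r)$ requires that $V_r\in\{0,b\}$.
\end{itemize}
A run is \emph{successful} if it meets all requirements and ends with all
registers at~$0$. We reduce from \textsc{positive 1-in-3-sat}, which asks for
an assignment with exactly one true variable in each of a list of triples, and
is NP-complete~\cite{schaefer}.

\begin{lemma}\label{lem:program}
Fix $b\ge2$. From an instance of \textsc{positive 1-in-3-sat} with $N$
variables, one can compute in polynomial time a program made of $\move$,
$\test$ and $\gap_b$ that has a successful run if and only if the instance is
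satisfiable. In that case it has one whose register values are all $O(N)$ in
absolute value.
\end{lemma}
\begin{proof}
Use $V_0,\dots,V_{2N+1}$. Begin with a move on each pair of adjacent
registers. Then test that $V_0$ and $V_1,V_3,\dots,V_{2N-1}$ are $0$, and
apply $\gap_b(2i)$ for $1\le i\le N$. Now $V_{2i}=b\xi_i$ for an arbitrary
truth assignment $\xi$, and $V_{2N+1}$ balances the sum.

A bit held in $V_{2h+1}$ can cross a register $V_{2h}\in\{0,b\}$ into an empty
$V_{2h-1}$ by
\[
\move(2h);\ \move(2h-1);\ \test(2h+1,\{0\});\ \test(2h-1,[0,1]);\ \gap_b(2h).
\]
The sum of the three registers is conserved and $b\ge2$, so both the bit and
$V_{2h}$ keep their values. The other direction is symmetric. We can thus
\emph{carry} either $0$ or $1$ from $V_{2i}$ to $V_0$, or back, provided that
$V_{2h}\in\{0,b\}$ for $0<h<i$. To do so, move an amount into the first odd
register on the way and test that it lies in $[0,1]$, perform the crossings,
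and empty the last odd register into the target by a move and a test.

To \emph{fetch} $i$, carry from $V_{2i}$ to $V_0$ and apply
$\test(2i,[0,b-1])$. This forces the amount to be $\xi_i$. To \emph{restore}
$i$, carry from $V_0$ to $V_{2i}$ and apply $\gap_b(2i)$. This forces the
amount to be $\xi_i$ again. For each clause $i<j<k$, fetch $k,j,i$ in this
order, apply $\test(0,\{1\})$, and restore $i,j,k$ in this order. No carry
crosses a fetched register. End with a move on each pair of adjacent
registers, which allows all of them to return to $0$.\qed
\end{proof}

To implement $\gap_b$ we need some working space. We replace each register by
a \emph{group} of six consecutive registers, locally called $V_0,\dots,V_5$.
Between instructions, $V_0$ holds the value and the others hold $0$. A move
between groups becomes six moves and five tests for $0$.

\subsubsection{Running a Program on Sliding Windows}

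\begin{lemma}\label{lem:grid}
Fix finitely many switches of $F$, and let $\gamma$ be the greatest common
divisor of their effects. Consider a program made of $\move$, $\add$, $\test$,
and instructions $\jump_b$ for which $b\gamma$ is one of these effects. Let
$W\ge1$ bound the absolute values of its constants. In time polynomial in the
size of the program and in $W$, one can build an instance of $\Slide(F)$, with
at most two values per domain, such that every solution gives a successful
run, and every successful run with values in $[-W,W]$ gives a solution.
\end{lemma}
\begin{proof}
Number the registers $1,\dots,\rho$, and append to the program a test that
each is $0$. Give all blocks the same length, and let $\ell$ be this length
plus $|z|$. We build an array of blocks $g_{r,k}$ with rows $0,\dots,\rho$ and
columns $1,\dots,K$. We list it row by row, with a separator around each
block, and put $m=K\ell+|z|$. Let $S_r$ be the sum of the totals in row $r$.
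Define the value of register $r$ before column $k$ by
\[
\gamma V_r=\sum_{h<k}\bigl(T(g_{r,h})-T(g_{r-1,h})\bigr).
\]
By~\eqref{eq:blocks}, the contributions of the windows of size $m$ are exactly
the numbers
\begin{equation}\label{eq:grid}
F(z)+S_{r-1}+\gamma V_r+A_t(g_{r,k})-B_t(g_{r-1,k}),
\end{equation}
for $1\le r\le\rho$, $1\le k\le K$ and $0\le t\le\ell$. Row $0$ will contain
no choice. We set
\[
L=F(z)+S_0-H,\qquad U=F(z)+S_0+H+1,
\]
where $H$ is a sufficiently large constant multiple of $W$. Each instruction
becomes a list of columns. Let $\{g,g'\}$ be a switch with
$T(g')-T(g)=b\gamma$, $b>0$.
\begin{itemize}
\item\emph{Jump.}
Put the switch in row $r$ and $g'$ in all other rows. This transfers $0$ or
$b$ from $V_r$ to $V_{r+1}$. With $g$ in the other rows, the transfer has the
opposite direction.
\item\emph{Move.}
Use $O(W)$ such columns for each switch and each direction. By B\'ezout's
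identity they can transfer any amount in $[-2W,2W]$.
\item\emph{Add.}
A column with $g$ in the rows before $r$ and $g'$ in the others adds $b$ to
$V_r$ alone. Exchanging $g$ and $g'$ subtracts $b$. A fixed list of such
columns adds $1$, and another adds $-1$.
\item\emph{Test.}
To impose $V_r\le\beta$, perform $\add(r,+1)$ $d$ times and then $\add(r,-1)$
$d$ times. The largest value of~\eqref{eq:grid} for register $r$ in these
columns is $F(z)+S_{r-1}+\gamma(V_r+d)+c$. Here $V_r$ is the value being
tested, and $c$ is a constant that does not depend on $d\ge1$. Choose
$d=\lfloor(H+1-c)/\gamma\rfloor-\beta$. If $S_{r-1}=S_0$, this value is at
most $U$ exactly when $V_r\le\beta$. Lower bounds are symmetric.
\end{itemize}

Consider a solution. If $S_{r-1}=S_0$, all tests on register $r$ hold. The
last of them gives $S_r=S_{r-1}$. By induction on $r$, all tests hold and the
run is successful.

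Conversely, make the choices of a successful run with values in $[-W,W]$. Then
all $S_r$ are equal. Except while it is being tested, a register stays $O(W)$
in absolute value, and the terms $A_t$ and $B_t$ are bounded.
So~\eqref{eq:grid} lies in $[L,U]$. During a test it approaches only the bound
that the test uses, and it respects this bound because the test succeeds.\qed
\end{proof}

\subsubsection{Statistics with Two Effects}

\begin{theorem}\label{th:effects}
If a statistic $F$ has a separator and two different effects, then $\Slide(F)$
is NP-complete, even with at most two values per domain, all taken from a
fixed finite set.
\end{theorem}
\begin{proof}
Let $\gamma$ be the greatest common divisor of the two effects, and let
$b\gamma$ be the larger one, so that $b\ge2$. Within a group,
\[
\jump_b(0);\ \test(0,\{0\});\ \move(0);\ \test(1,\{0\})
\]
implements $\gap_b$. Apply Lemmas~\ref{lem:program} and~\ref{lem:grid}.\qed
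\end{proof}

\begin{corollary}\label{cor:values}
Let $\sigma$ be any pattern that avoids some word. The conclusion of
Theorem~\ref{th:effects} holds for $\pat{surf}_\sigma$, $\pat{max}_\sigma$ and
$\pat{min}_\sigma$.
\end{corollary}
\begin{proof}
Take $z$ from Lemma~\ref{lem:separator}, and a sequence $y$ whose signature is
in $\mathcal{L}_\sigma$. Let $g_c$ be $zyz$ with $c$ added to every value. For
large $c$, the sequences $zg_cz$ and $zg_{c+1}z$ have the same signature. From
the first to the second no feature value decreases. A maximal occurrence
containing the copy of $y$ lies inside $g_c$, and its feature value increases.
So $T(g_{c+1})>T(g_c)$. Changing one position at a time, we find a switch
$\{g,g'\}$ with some effect $e$. Now double all values of $zgz$ and $zg'z$.
Since the doubled $z$ is also a separator, this gives a switch with effect
$2e$.\qed
\end{proof}

\subsubsection{Peaks, Decreasing Sequences, Zigzags and Steady Sequences}

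For the remaining counts we use the positions of the occurrences as well as
their number.

\begin{theorem}\label{th:probes}
$\Slide(\pat{one}_\sigma)$ is NP-complete, even with at most two values per
domain, when $\sigma$ is \pat{Peak}, \pat{Plateau}, \pat{DecSeq}, \pat{Zigzag}
or \pat{SteadySeq}.
\end{theorem}
\begin{proof}
Each maximal peak contains exactly one factor \sg{<=^*>}, and each such factor
lies in exactly one maximal peak. So \pat{Peak} and \pat{Plateau} give the
same statistic.

\smallskip\noindent\emph{Marks.}
For each statistic we choose a background letter, and we call certain factors
$[p,q]$ of the signature \emph{marks}. Each mark has an entry and an exit.
\begin{center}\small
\begin{tabular}{l@{\quad}c@{\quad}l@{\quad}c@{\quad}c}
\toprule
$\sigma$ & background & marks & entry & exit\\
\midrule
\pat{Peak} & $<$ & factors \sg{<=^*>} & $q$ & $p$\\
\pat{DecSeq} & $>$ & factors \sg{>=^*<(<|=)^*>} & $q$ & $p$\\
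\pat{Zigzag} & $<$ & maximal occurrences & $p+2$ & $q-2$\\
\pat{SteadySeq} & $<$ & maximal occurrences & $p$ & $q$\\
\bottomrule
\end{tabular}
\end{center}
Take a window made of the letters $i,\dots,j$, with $j\ge i+2$, that contains
a background letter. Its contribution is $\kappa$ plus the number of marks
with entry at most $j$ and exit at least $i$. Here $\kappa=0$, except for
\pat{DecSeq}, where $\kappa=1$ because the marks separate consecutive maximal
occurrences.

In this proof a block has $\ell$ letters, and begins and ends with a long run
of background letters. We join blocks without separators, by translating each
one so that its first value is the last value of its predecessor. These end
values are never subject to a choice. Let $T(g)$ be the number of marks of
$g$. Let $A_t(g)$ and $B_t(g)$ be the numbers of its entries and of its exits
at positions at most $t$. With $m=K\ell+1$, formula~\eqref{eq:grid} holds with
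$\kappa$ in place of $F(z)$.

A \emph{blank} block has only background letters. Changing one letter to its
opposite, or to $=$ for \pat{SteadySeq}, creates exactly one mark. This can be
done by changing one value, so we have a switch with effect $1$. The
construction of Lemma~\ref{lem:grid} therefore applies with $\gamma=1$, and it
remains to implement $\gap_2$.

\smallskip\noindent\emph{Probes.}
A \emph{gadget} is a short list of domains, padded with background to form a
block. Its \emph{options} are its assignments. We number positions so that its
first letter before padding is letter $1$.

Take a column with a gadget in row $r$. In all earlier rows put a block with
one mark, of exit $\alpha$. In all later rows put a block with one mark, of
entry $\beta$. If the option is $g$, the column transfers $T(g)-1$ from
$V_{r+1}$ to $V_r$.

Precede this column by $H$ columns that are blank in row $r$ and have one mark
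in every other row. They lower $V_r$ by $H$ and raise $V_{r+1}$ by $H$. Follow
it by $H$ columns that have one mark in row $r$ and are blank elsewhere, which
undoes this. Let $V$ and $V'$ be the values of $V_r$ and $V_{r+1}$ before all
these columns. By~\eqref{eq:grid}, the bounds $L$ and $U$ require that, for
all $t$,
\begin{equation}\label{eq:early}
V+A_t(g)-[t\ge\alpha]\ge0,\qquad V'+[t\ge\beta]-B_t(g)\le1 .
\end{equation}
If the two lists of $H$ columns are exchanged, they require instead
\begin{equation}\label{eq:late}
V+A_t(g)-[t\ge\alpha]\le1,\qquad V'+[t\ge\beta]-B_t(g)\ge0 .
\end{equation}
A run with values $O(W)$ meets no further requirement. Indeed, in the added
columns one of the two rows that define $V_r$, or $V_{r+1}$, is blank.
So~\eqref{eq:grid} varies monotonically there, up to or from its value at an
end of the middle column. The other registers do not move.

\smallskip\noindent\emph{\pat{Peak}, \pat{DecSeq} and \pat{Zigzag}.}
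Call a gadget \emph{early} if some option has an entry at most $\alpha$, some
option has an exit at most $\beta$, and no option has both. Define \emph{late}
in the same way with ``at least''. The following gadgets are early.
\begin{itemize}
\item
\pat{Peak}: $(0,1,\{1,2\},1,0)$ with $(\alpha,\beta)=(3,1)$. The option
\sg{<==>} has entry $4$ and exit $1$. The option \sg{<<>>} has entry $3$ and
exit $2$.
\item
\pat{DecSeq}: $(3,2,\{0,2\},\{1,2\},\{0,3\},0)$ with $(\alpha,\beta)=(4,1)$.
The option \sg{>><>=} has entry $4$, and \sg{>==<>} has exit $1$. An exit at
most $1$ forces the third and fourth values to be $2$, and then every entry is
at least $5$.
\item
\pat{Zigzag}: $(0,2,\{1,3\},\{0,4\},2,3)$ with $(\alpha,\beta)=(3,2)$. The
options \sg{<><><}, \sg{<<><<} and \sg{<<<><} have entry and exit $(3,3)$,
$(4,2)$ and $(5,3)$. The option \sg{<>><<} has no mark.
\end{itemize}
The first gadget is also late, for $(\alpha,\beta)=(4,2)$. For the other two,
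reverse the sequence and negate its values. This reverses the order of the
letters, keeps the background, and exchanges entries with exits, so it gives a
late gadget.

Use an early gadget in~\eqref{eq:early}, with $V,V'\in\{0,1\}$. The first
inequality is void if $V=1$, and asks for an entry at most $\alpha$ if $V=0$.
The second is void if $V'=0$, and asks for an exit at most $\beta$ if $V'=1$.
So this probe can be passed exactly when $(V,V')\ne(0,1)$.

Use a late gadget in~\eqref{eq:late}. In terms of the values $\bar V,\bar V'$
after the probe, the inequalities read
\[
\bar V-\bigl(T(g)-A_t(g)\bigr)+[t<\alpha]\le1,\qquad
\bar V'+\bigl(T(g)-B_t(g)\bigr)-[t<\beta]\ge0 .
\]
By the same argument, a pair $(\bar V,\bar V')\in\{0,1\}^2$ can result from
this probe exactly when it differs from $(1,0)$. Now perform, on the registers
$0$ and $1$ of a group,
\begin{gather*}
\move(0);\ \text{late probe};\ \test(0,[0,1]);\ \test(1,[0,1]);\\
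\text{early probe};\ \move(0);\ \test(1,\{0\}).
\end{gather*}
Between the probes, the possible pairs are exactly $(0,0)$ and $(1,1)$. Since
$V_0+V_1$ is conserved, this implements $\gap_2$.

\smallskip\noindent\emph{\pat{SteadySeq}.}
Take the gadget $(0,\{0,1\},\{0,1\},1)$. The triple $(T,A_2,B_1)$ is $(0,0,0)$
for the option \sg{<><}, it is $(1,1,0)$ for \sg{==<} and \sg{<==}, and it is
$(2,1,1)$ for \sg{=<=}. On a group that holds the value $X$, do the following.
\begin{enumerate}
\item Perform $\add(2,+1)$, $\move(0)$, $\move(2)$ and $\move(4)$.
\item Apply~\eqref{eq:early} to registers $1,2$ with $\alpha=\beta=1$, and
call the option $g$.
\item Apply~\eqref{eq:late} to registers $3,4$ with $\alpha=\beta=3$, and call
the option $g'$.
\item Perform $\move(0)$, $\move(2)$, $\move(4)$ and $\add(2,-1)$. Test that
$V_0=1$ and $V_1=\dots=V_4=0$.
\item Perform $\move(0),\dots,\move(4)$, and test that $V_1=\dots=V_5=0$.
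\end{enumerate}
Apart from the two additions, which cancel, only the probes change $V_0+V_1$
and $V_2+V_3$ in steps 1 to 4. So step 4 can succeed exactly when
$T(g)=T(g')=2-X$. After step 1 we have $V_2+V_3=1$. The inequalities on these
two registers are equivalent to $V_2\le B_1(g)$ and $V_3\le1-A_2(g')$. They
can be met exactly when $A_2(g')\le B_1(g)$, that is, when the common total is
$0$ or $2$. The other two inequalities are met by choosing $V_1=V_4=2$ in
step 1. Step 5 restores $X$. This implements $\gap_2$.

In all cases, Lemma~\ref{lem:program} completes the proof.\qed
\end{proof}

\subsection{Two Dichotomies}

For a polynomial-time relation $R$ on the integers, let $c_R(x)$ be the number
of positions $t$ with $(x_t,x_{t+1})\in R$. Any single value is a separator of
$c_R$. With $\varphi(a,b)=[(a,b)\in R]$, the effects are the non-zero values of
\[
|\varphi(a,b)+\varphi(b,c)-\varphi(a,b')-\varphi(b',c)| .
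\]
The absence of the effect $2$ is the counting continuity of~\cite{petit}. On a
single window, polynomial domain consistency does not depend on
it~\cite{seqbin}. On sliding windows the effects decide the complexity.

\begin{theorem}\label{th:pairs}
If both $1$ and $2$ are effects of $c_R$, then $\Slide(c_R)$ is NP-complete.
Otherwise $\Windows(c_R)$, and hence $\Slide(c_R)$, is in P.
\end{theorem}
\begin{proof}
The first part follows from Theorem~\ref{th:effects}. For the second, $c_R$
satisfies the window equation and can be scanned with one counter. So the
algorithm of Theorem~\ref{th:poly} applies once we prove the \textsc{max}
property. Both $A_t$ and $B_t$ are prefix counts.

Let $u=zgz$ and $v=zhz$. The difference of their prefix counts changes by at
most one in each step. We follow the sequence that is ahead. During a tie at
the start, at the end, or between two leads of the same sequence, we follow
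the adjacent leader; if there is no leader at all, we follow $u$.

It remains to handle a change of leader. Say that $u$ is ahead before step
$s$, that the counts are equal from after step $s$ until before step $e$, and
that $v$ is ahead after step $e$. Let $d_i$ be the increase of the maximum of
the two counts at step $i$. Then $d_s=0$, $d_e=1$, and
\[
d_i=\varphi(u_i,u_{i+1})\ \ (s\le i<e),\qquad
d_i=\varphi(v_i,v_{i+1})\ \ (s<i\le e).
\]
Put $c_i=\varphi(u_i,v_{i+1})$. We can pass from $u$ to $v$ at any step
$i\in[s,e]$ with $c_i=d_i$.
\begin{itemize}
\item
Suppose that $2$ is not an effect. We have $c_s\ge d_s$. If $c_i>d_i$, then
$i<e$, and replacing the middle value of $u_iu_{i+1}v_{i+2}$ by $v_{i+1}$
increases $\varphi$ on the first pair. It cannot also increase $\varphi$ on
the second pair, so $c_{i+1}\ge d_{i+1}$. Since $c_e\le d_e$, equality holds
at some step.
\item
Suppose that $1$ is not an effect. Then the parity of $c_R$ depends only on
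the length and the two end values of a sequence. Comparing $u_{1,e}v_{e+1}$
with $v_{1,e+1}$ gives $c_e=d_e$.\qed
\end{itemize}
\end{proof}

\begin{example}
The relations $a\in S$, which gives \textsc{sequence}, $a<b$ and $a\le b$ have
no effect $2$. The relation ``exactly one of $a,b$ lies in $S$'' has no effect
$1$. All of these are polynomial. The relations $a=b$, $a\ne b$ and $|a-b|>c$,
with $c\ge0$, have both effects and are NP-complete.
\end{example}

The second dichotomy is a converse to Theorem~\ref{th:poly}. Closure under
maximum or minimum has a similar role for constraint languages over the
integers~\cite{distance}. Our proof uses the standard idea of extracting a
negative and a positive clause from the two failures of closure.

\begin{theorem}\label{th:windows}
Let $\sigma$ be a pattern that avoids some word, and let $F=f_\sigma$ with
$f\in\{\pat{one},\pat{width}\}$. Assume that $F$ satisfies the window equation
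and has at least one effect. If $F$ has the \textsc{max} or the \textsc{min}
property, then $\Windows(F)$ is in P. Otherwise it is NP-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:poly}, we may assume that both properties fail.

\emph{Levels.}
Let $\gamma$ be the greatest common divisor of all effects. It is already that
of finitely many switches, and blocks of equal length have congruent totals
modulo $\gamma$. We build domains for a sequence $zg_1z\dots g_Nz$ and fix a
reference assignment. The sum of the totals before a separator differs from
its reference value by $\gamma Q$, for an integer $Q$ that we call its
\emph{level}.

We use levels as variables. Between the separators and blocks that we use, we
insert enough switches, with both possible reference choices, for the levels
to vary independently over any required polynomial range.
By~\eqref{eq:blocks}, windows can impose any bounds on the difference of two
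levels. In particular, each variable can be copied to both ends of the
sequence. Let $g$ be a block that follows a separator of level $Q$.
Then~\eqref{eq:blocks} lets us bound $\pi_c(g)+\gamma(Q-Q')$ for every
coordinate $c$ and every variable $Q'$, including $Q$ itself. We use the left
copy of $Q'$ for a coordinate $A_t$, and the right copy for a coordinate
$B_t$.

\emph{A minimal failure.}
For some domains, the set $\Pi$ of profiles is not closed under $\vee$. Choose
$u,v\in\Pi$ with $u\vee v\notin\Pi$ and $\|u-v\|_1$ minimal. We claim that
every $w\in\Pi$ with $u\wedge v\le w\le u\vee v$ is $u$, $v$ or $u\wedge v$.
If $w\ne u,v$, its distances to $u$ and to $v$ are smaller than $\|u-v\|_1$.
So $u'=u\vee w$ and $v'=v\vee w$ lie in $\Pi$. We have $u'\vee v'=u\vee v$ and
\[
\|u'-v'\|_1=\|u-v\|_1-\|w-(u\wedge v)\|_1 .
\]
Minimality gives $w=u\wedge v$.

\emph{A gap.}
As $u$ and $v$ are incomparable, there are coordinates with $u_c>v_c$ and
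$v_d>u_d$. Place a block with these domains at level $Q$, and restrict its
profile $\pi$ to lie between $u\wedge v$ and $u\vee v$. For two variables $X$
and $Y$, impose $X-Q,\,Y-Q\in\{0,1\}$ and
\[
\gamma(X-Q)\le\pi_c-v_c+\gamma-1,\qquad
\gamma(Y-Q)\le\pi_d-u_d+\gamma-1 .
\]
The first inequality is void if $X=Q$, and says that $\pi=u$ if $X=Q+1$. The
second does the same for $Y$ and $v$. So the only excluded value of
$(X-Q,Y-Q)$ is $(1,1)$. Dually, the failure of the \textsc{min} property gives
a second block that excludes only $(0,0)$. Together, with a fresh variable
$Q$, they express $X-Y\in\{-1,1\}$. After a shift by one, we can require that
a difference of levels lies in $\{0,2\}$.

Finally, take the program of Lemma~\ref{lem:program} with $b=2$. Represent
$V_r$ as a difference $Q_r-Q_{r-1}$ of levels, all of which are equal at the
start and at the end. A $\move(r)$ replaces $Q_r$ by a fresh variable, a test
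bounds a difference, and $\gap_2$ is the relation just built.\qed
\end{proof}

\subsection{Synthesis}

\begin{theorem}\label{th:main}
Let $\sigma$ be one of the $19$ patterns of Table~\ref{tab:patterns}, and let
$f$ be one of the five features. Domain consistency for
$\textsc{slide\_sum\_}f\textsc{\_}\sigma$ can be enforced in polynomial time if
\begin{itemize}
\item $\sigma\in\{\pat{Dec},\pat{Inc}\}$ and $f\in\{\pat{one},\pat{width}\}$, or
\item $\sigma\in\{\pat{StrictlyDecSeq},\pat{StrictlyIncSeq}\}$ and $f=\pat{one}$.
\end{itemize}
In the other $89$ cases its satisfiability is NP-complete, even if each $x_t$
has at most two values.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:values} covers \pat{surf}, \pat{max} and \pat{min}. For
\pat{one} and \pat{width}, negating all values reduces the patterns in
parentheses in Table~\ref{tab:patterns} to the other eleven. For \pat{Dec} and
\pat{Steady}, the width is twice the count. The polynomial cases follow from
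Theorems~\ref{th:poly} and~\ref{th:runs}, and five counts are covered by
Theorem~\ref{th:probes}. For each remaining case we give two effects, and
apply Theorem~\ref{th:effects}.

In the following switches the first and last letters do not depend on the
choice, and the difference of totals does not depend on the context.
\begin{center}\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
$f$ & $\sigma$ & effect $1$ & effect $2$\\
\midrule
\pat{one} & \pat{Steady} & $0,\{0,1\},2$ & $0,\{0,1\},0$\\
\pat{one} & \pat{DecTerrace} & $2,1,1,\{0,2\},3$ & $3,2,2,\{1,3\},1,0$\\
\pat{one} & \pat{ProperPlateau} & $0,1,1,\{0,2\},3$ & $0,1,1,\{0,2\},1,1,0$\\
\pat{one} & \pat{Summit} & $0,1,\{0,2\},3$ & $0,1,\{0,1\},1,0$\\
\pat{width} & \pat{SteadySeq} & $0,1,1,\{1,2\},3$ & $0,1,\{1,2\},3$\\
\pat{width} & \pat{StrictlyDecSeq} & $0,2,1,\{0,2\},3$ & $0,1,\{0,2\},3$\\
\pat{width} & \pat{Zigzag} & $0,1,2,1,3,\{2,3\},0$ & $0,1,2,\{1,3\},4,5$\\
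\bottomrule
\end{tabular}
\end{center}
For \pat{Summit}, note that the maximal occurrences correspond one to one to
the factors \sg{<>}.

This leaves the widths of \pat{DecSeq}, \pat{DecTerrace}, \pat{Plateau},
\pat{ProperPlateau}, \pat{Peak} and \pat{Summit}. Write $0^k$ for $k$ zeros.
The words of these six patterns neither begin nor end with $=$, and never have
a $<$ after a $>$. So no occurrence uses a letter between two of the $k$ zeros
of the block $(0,1,0^k,1)$, and its total is bounded as $k$ grows. On the
other hand, each pattern has an occurrence covering the $k$ zeros in
$(0,1,0^k,-1)$ or in $(0,-1,0^k,-1)$. That block has total at least $k-O(1)$,
and differs from the first in at most two positions. Hence the effects are
unbounded.\qed
\end{proof}

Table~\ref{tab:summary} shows which result settles each case.

\begin{table}[t]
\centering\small
\begin{tabular}{p{4.3cm}@{\quad}l@{\quad}l@{\quad}l}
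\toprule
$\sigma$, up to negation & \pat{one} & \pat{width} & \pat{surf}, \pat{max}, \pat{min}\\
\midrule
\pat{Dec} & P, Th.~\ref{th:poly},\,\ref{th:runs} & P, Th.~\ref{th:poly},\,\ref{th:runs} & NPC, Cor.~\ref{cor:values}\\
\pat{StrictlyDecSeq} & P, Th.~\ref{th:poly},\,\ref{th:runs} & NPC, Th.~\ref{th:effects} & NPC, Cor.~\ref{cor:values}\\
\raggedright\pat{Steady}, \pat{DecTerrace}, \pat{ProperPlateau}, \pat{Summit} & NPC, Th.~\ref{th:effects} & NPC, Th.~\ref{th:effects} & NPC, Cor.~\ref{cor:values}\\
\raggedright\pat{Peak}, \pat{Plateau}, \pat{DecSeq}, \pat{Zigzag}, \pat{SteadySeq} & NPC, Th.~\ref{th:probes} & NPC, Th.~\ref{th:effects} & NPC, Cor.~\ref{cor:values}\\
\bottomrule
\end{tabular}
\caption{The classification: P means that domain consistency is polynomial,
and NPC that satisfiability is NP-complete.}\label{tab:summary}
\end{table}

\section{Conclusion}

Of the $95$ sliding constraints built from the reversible patterns, six can be
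propagated completely in polynomial time, and no other can unless
$\mathrm{P}=\mathrm{NP}$. The algorithm combines the window equation
of~\cite{source} with closure under maximum. For peaks, the hardness is caused
by equal consecutive values (Theorem~\ref{th:probes} and
Corollary~\ref{cor:reformulation}).

For general regular patterns, Theorem~\ref{th:windows} uses windows of
arbitrary sizes. We have not shown that its criterion remains exact for one
size and one pair of bounds. Our reductions also use both bounds and domains
with holes, so they leave open the one-sided constraints and bounds
consistency.

\begin{thebibliography}{99}

\bibitem{catalogue}
Arafailova, E., Beldiceanu, N., Douence, R., Carlsson, M., Flener, P.,
Francisco Rodr\'iguez, M.A., Pearson, J., Simonis, H.:
Global constraint catalog, volume II, time-series constraints.
arXiv:1609.08925 (2016)

\bibitem{synthesis}
Beldiceanu, N., Carlsson, M., Douence, R., Simonis, H.:
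Using finite transducers for describing and synthesising structural
time-series constraints. Constraints 21(1), 22--40 (2016)

\bibitem{source}
Beldiceanu, N., Carlsson, M., Quimper, C.-G., Restrepo, M.I.:
Classifying pattern and feature properties to get a $\Theta(n)$ checker and
reformulation for sliding time-series constraints. arXiv:1912.01532 (2019)

\bibitem{chip}
Beldiceanu, N., Contejean, E.:
Introducing global constraints in CHIP.
Mathematical and Computer Modelling 20(12), 97--123 (1994)

\bibitem{counting}
Beldiceanu, N., Flener, P., Pearson, J., Van Hentenryck, P.:
Propagating regular counting constraints. In: AAAI 2014. arXiv:1309.7145

\bibitem{slide}
Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Walsh, T.:
SLIDE: a useful special case of the CARDPATH constraint.
In: ECAI 2008. arXiv:0903.0471

\bibitem{distance}
Bodirsky, M., Dalmau, V., Martin, B., Mottet, A., Pinsker, M.:
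Distance constraint satisfaction problems.
Information and Computation 247, 87--105 (2016). arXiv:1004.3842

\bibitem{brand}
Brand, S., Narodytska, N., Quimper, C.-G., Stuckey, P., Walsh, T.:
Encodings of the SEQUENCE constraint. In: CP 2007, pp.~210--224

\bibitem{hoeve}
van Hoeve, W.-J., Pesant, G., Rousseau, L.-M., Sabharwal, A.:
Revisiting the sequence constraint. In: CP 2006, pp.~620--634

\bibitem{jc}
Jeavons, P.G., Cooper, M.C.:
Tractable constraints on ordered domains.
Artificial Intelligence 79(2), 327--339 (1995)

\bibitem{seqbin}
Katsirelos, G., Narodytska, N., Walsh, T.:
The SeqBin constraint revisited. In: CP 2012, pp.~332--347. arXiv:1207.1811

\bibitem{maher}
Maher, M., Narodytska, N., Quimper, C.-G., Walsh, T.:
Flow-based propagators for the SEQUENCE and related global constraints.
In: CP 2008. arXiv:0909.4452

\bibitem{petit}
Petit, T., Beldiceanu, N., Lorca, X.:
A generalized arc-consistency algorithm for a class of counting constraints.
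In: IJCAI 2011, pp.~643--648. Revised edition: arXiv:1110.4719

\bibitem{schaefer}
Schaefer, T.J.:
The complexity of satisfiability problems. In: STOC 1978, pp.~216--226

\bibitem{stanley}
Stanley, R.P.:
Eulerian partitions of a unit hypercube.
In: Aigner, M. (ed.) Higher Combinatorics, p.~49. Reidel (1977)

\end{thebibliography}

\end{document}
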